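# THE RECURSIVE ALGORITHM FOR THE MINIMUM NORM POINT IN A CONE CAN MAKE ALMOST FACTORIALLY MANY CALLS

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the recursive algorithm of Kise and Sekitani for the minimum norm point in a cone with $m$ rays makes $m^{m-o(m)}$ calls in the worst case, when the dimension and the real data are unrestricted and the arithmetic is exact. The lower bound is attained by simplicial cones, although they have only $2^m$ faces.

## 1. Introduction

Finding the minimum norm point in a translated polyhedral cone is the geometric form of nonnegative least squares, and it supplies the search direction in several methods for linear and quadratic programming [2], [8]. Many finite algorithms for this problem and its counterpart in a polytope are known to be slow in the worst case. Fathi [5] has given exponential examples for complementary pivoting. De Loera, Haddock and Rademacher [3] have done so for Wolfe's algorithm [11] with one insertion rule, and Disser and Mosis [4] have treated the original rule and the Lawson–Hanson algorithm. These algorithms do not return to a basis they have left, so they cannot be worse than exponential.

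Let $w$ be a point of Euclidean space $E^n$ and let $R$ be a set of $m$ unit vectors whose conical hull $Cone(R)$ is pointed. We write $C(\cdot)$ for the convex hull and $Nr(\cdot)$ for the minimum norm point. Our problem is

$$\min\{\,\|x\| \mid x\in w+Cone(R)\,\}. \tag{1.1}$$

Kise and Sekitani [6] extended the recursive algorithm $\mathcal N_1$ of Sekitani and Yamamoto [10] to unbounded polyhedra, and obtained as a special case an algorithm $\mathcal N_C$ for Problem (1.1). It calls itself on subsets of $R$ instead of solving linear equations. They proved that one call never generates the same subset twice, and they observed in experiments that the average level of the recursion is about half the dimension. This suggests a binomial recursion tree, with roughly one call for each face of a simplicial cone. Different calls may generate the same subset, however, and we ask how far this repetition can go.

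Let $T(m)$ be the largest total number of calls of $\mathcal N_C$ over all real inputs with $m$ rays in any dimension, computed in exact arithmetic. We prove

$$m\ln m-2m\ln\ln m-O(m)\ \le\ \ln T(m)\ \le\ m\ln m+O(m), \tag{1.2}$$

where the lower bound holds for linearly independent rays in $E^m$. Thus the algorithm can be superexponentially slower than the inspection of all faces. To our knowledge no superexponential lower bound has been given for it.

In Section 2 we describe the algorithm and reduce the construction of examples to the design of certain piecewise linear motions. In Section 3 we give the upper bound and show that on a simplicial cone the binomial tree is the best case for nondegenerate runs. In Section 4 we prove the lower bound.

## 2. Preliminary

Let $A\subseteq R$. A point $x=w+\sum_{r\in A}\nu_r r$ with $\nu\ge0$ is $Nr(w+Cone(A))$ if and only if

$$x^\top r\ge0\ \text{ and }\ \nu_r\,x^\top r=0\quad\text{for every } r\in A. \tag{2.1}$$

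A point $z\in C(A)$ is $Nr(C(A))$ if and only if $z^\top r\ge\|z\|^2$ for every $r\in A$. The algorithm of [6, Section 5] reads as follows.

**Algorithm $\mathcal N_C(A)$**

Step 0: If $w^\top r\ge0$ for every $r\in A$, return $w$.

Step 1: Obtain $z_0:=Nr(C(A))$ by $\mathcal N_1$. Let $x_0:=w+\theta z_0$ with the least $\theta$ such that $x_0^\top r\ge0$ for every $r\in A$, and let $k:=1$.

Step 2: If $x_{k-1}^\top w\ge\|x_{k-1}\|^2$, return $x_{k-1}$. Let $A_k:=\{r\in A\mid x_{k-1}^\top r=0\}$.

Step 3: Call $\mathcal N_C(A_k)$ and let $y_k$ be its output.

Step 4: If $y_k^\top r\ge0$ for every $r\in A$, return $y_k$.

Step 5: Let $x_k$ be the last point $x$ of the segment from $x_{k-1}$ to $y_k$ with $x^\top r\ge0$ for every $r\in A$. Let $k:=k+1$ and go to Step 2.

By [6, Section 3] the algorithm returns $Nr(w+Cone(A))$, the sets $A_k$ are nonempty proper subsets of $A$, and $\|y_k\|$ strictly decreases. We count the calls of $\mathcal N_C$, including the first one, and ignore the work of $\mathcal N_1$.

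We next express the iterations in coordinates. A *system* on a finite index set $I$ is a pair $(Q,c)$ of a symmetric positive definite matrix and a *cost* vector. For $H\subseteq I$ the *velocity* $\xi(H)$ is the minimizer of $\psi(\xi)=c^\top\xi+\frac12\xi^\top Q\xi$ subject to $\xi_i\ge0$ for $i\notin H$. In terms of the *multipliers* $\mu=c+Q\xi$ it is the unique solution of

$$\mu_i=0\ \ (i\in H),\qquad \xi_i\ge0,\ \ \mu_i\ge0,\ \ \xi_i\mu_i=0\ \ (i\notin H). \tag{2.2}$$

We call a set $F$ *strict* if $\mu_i(F)>0$ for every $i\notin F$. We write $H\Rightarrow F$ if $F$ is strict, $H\subseteq F$, and $\xi_i(F)>0$ for every $i\in F\setminus H$. In that case $\xi(H)=\xi(F)$, and $H$ determines $F$. To verify $H\Rightarrow F$ it suffices to inspect the signs in the solution of

$$\mu_i=0\ \ (i\in F),\qquad \xi_i=0\ \ (i\notin F). \tag{2.3}$$

The *motion* with *free set* $D\subseteq I$ is the following path $u(t)\ge0$ in the coordinates $I\setminus D$. At the current point put $H=D\cup\{i\mid u_i>0\}$, move with velocity $\xi(H)$ until a positive coordinate falls to zero, and repeat. Each such stretch is a *piece*, and the piece *lies on* $F$ if $H\Rightarrow F$. The definition gives two properties.

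(M1) Multiplying the initial point by $\sigma>0$ multiplies the durations by $\sigma$ and leaves the sets $H$ unchanged.

(M2) While the coordinates in a set $G$ stay positive, the motion agrees with the motion with free set $D\cup G$.

A motion is a steepest descent path of a linear function on a cone. Such paths underlie the gravitational method of Chang and Murty [2], and Morin, Prabhu and Zhang [9] have given an exponential example for that approach. Langlois, Onwunta and Darbon [8] have derived essentially Steps 2–5, without recursion, from a gradient flow.

**Lemma 2.1.** *A motion with free set $D$ has finitely many pieces. If $D\Rightarrow F$, then its last piece, which has infinite duration, lies on $F$.*

Proof: Let a finite piece have set $H$ and velocity $\xi$, and let $H'$ be the set of the next piece. The vector $\xi$ also solves (2.2) for $H\cup\{i\mid\xi_i>0\}$. This set contains $H'$, and $\xi_i<0$ for some $i\notin H'$. Hence $\psi(\xi(H'))>\psi(\xi)$, and no set recurs. On the last piece $\xi_i\ge0$ for every $i\notin D$, so that $\xi=\xi(D)=\xi(F)$. The multipliers vanish on the set $H$ of this piece, hence $D\subseteq H\subseteq F$ and $H\Rightarrow F$. □

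In particular a motion with a strict free set comes to rest at $0$. We call such a motion *regular* if each finite piece lies on a strict set and ends with exactly one coordinate falling to zero. The sequence of these strict sets is its *itinerary*.

**Lemma 2.2.** *Under a sufficiently small perturbation of $(Q,c)$, a relation $H\Rightarrow F$ persists together with the signs of the nonzero velocities, and a regular motion remains regular with the same itinerary.*

Proof: The solution of (2.3) is continuous in $(Q,c)$, which gives the first assertion. When a piece of a regular motion lying on $F$ ends, one coordinate reaches zero with negative velocity and the other coordinates in $F\setminus D$ are positive. Hence the same coordinate ends the perturbed piece, at a nearby point. The second assertion follows by induction on the pieces. □

Dividing rows of $(Q,c)$ by positive numbers does not change the velocities. We will meet systems which, after such a division, tend to a pair whose matrix is block triangular with positive definite diagonal blocks. For this limit (2.2) has a unique solution, found block by block. The definitions above and Lemma 2.2 therefore apply to it as well.

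Fix a vector $d\ge0$ indexed by $I$. For strict sets $D$ and $F$ we write $D\to F$ if the motion with free set $D$, started at the restriction of $d$, has a finite piece lying on $F$. The next theorem turns these arrows into recursive calls. Two additional rays make Step 1 choose the initial points we need.

**Theorem 2.3.** *Let $(Q,c)$ be a system in which $\emptyset$ is strict, and let $d\ge0$. There are a point $w$ and a basis $R$ of unit vectors of $E^{|I|+2}$ for which the number of calls is at least the number of sequences $\emptyset\to D_1\to\cdots\to D_l$.*

Proof: Let $\sigma>0$, put $\bar c=c+\sigma Qd$, and denote the velocities of $(Q,\bar c)$ by $\bar\xi(H)$. Let $u^H$ be the motion of $(Q,c)$ with free set $H$ started at $\bar\xi(H)+\sigma d$.

Suppose that $H\Rightarrow D$ and that $\sigma$ is small. By Lemma 2.2 the initial point of $u^H$ equals $\sigma d$ outside $D$ and is close to $\xi(D)>0$ on $D\setminus H$. By (M1) the finite pieces of the motion with free set $D$ from $\sigma d$ take total time $O(\sigma)$. By (M2) they are therefore pieces of $u^H$. We fix $\sigma$ so small that for all $H$, $D$ and $F$

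$$\text{if } H\Rightarrow D\text{ and }D\to F,\text{ then }u^H\text{ has a finite piece lying on }F. \tag{2.4}$$

Let $(v_i)$ be a basis of $E^{|I|}$ with Gram matrix $Q$ and let $(v_i^*)$ be its dual basis. For $\Omega>1$ define in $E^{|I|}\times E^2$

$$w=\Big(-\sum_i c_iv_i^*,\ \Omega,\ 0\Big),\qquad \bar w=\Big(-\sum_i\bar c_iv_i^*,\ \Omega,\ 0\Big),\qquad x(\xi)=\Big(\sum_i\xi_iv_i,\ 0,\ 0\Big),$$

$$r_\pm=\big(0,\ -\Omega^{-1},\ \pm\sqrt{1-\Omega^{-2}}\big),\qquad r_i=(v_i^*,\ \theta_i,\ 0)/n_i,\qquad n_i=\sqrt{\|v_i^*\|^2+\theta_i^2}.$$

We choose $\theta_i$ so that $\bar w^\top r_i=-1$. This prescribes for $\Omega\theta_i+n_i$ a value independent of $\Omega$. A solution exists because $\Omega>1$, and it tends to $0$ as $\Omega\to\infty$. Let $R$ consist of $r_+$, $r_-$ and the $r_i$. Then $\bar w^\top r=-1$ for every $r\in R$, and $w-\bar w=x(\sigma d)$.

We have $x(\xi)^\top r_i=\xi_i/n_i$ and $x(\xi)^\top r_\pm=0$. With $\mu=c+Q\xi$ we also have

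$$x(\xi)=w+\sum_i\mu_in_ir_i+\frac\Omega2\Big(\Omega+\sum_i\mu_i\theta_i\Big)(r_++r_-),$$

and likewise for $\bar w$ and $\bar c$. Fix $\Omega$ so large that the last coefficient is positive for all the finitely many velocities of both systems. Put $A_H=R\setminus\{r_i\mid i\in H\}$. Comparing (2.1) with (2.2) we obtain

$$Nr(w+Cone(A_H))=x(\xi(H)),\qquad Nr(\bar w+Cone(A_H))=x(\bar\xi(H)).$$

Consider the call $\mathcal N_C(A_H)$. It passes Step 0 since $w^\top r_\pm=-1$. Write $\zeta=x(\bar\xi(H))-\bar w=\sum_{r\in A_H}\nu_rr$. By (2.1) we have $\zeta^\top r\ge1$ for $r\in A_H$, with equality if $\nu_r>0$. Hence $\|\zeta\|^2=\sum_r\nu_r$ and $z_0=\zeta/\|\zeta\|^2$. The point $w+\zeta=x(\bar\xi(H)+\sigma d)$ has nonnegative inner products with $A_H$ and is orthogonal to $r_\pm$, so it is $x_0$.

Let the $k$th piece of $u^H$ have set $H_k$ and begin at time $t_k$. On this piece

$$\frac{u^H(t)}{1+t}=\frac{1+t_k}{1+t}\cdot\frac{u^H(t_k)}{1+t_k}+\frac{t-t_k}{1+t}\,\xi(H_k),$$

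which is the movement of Step 5 in the coordinates outside $H$. It follows by induction that $A_k=A_{H_k}$ and $y_k=x(\xi(H_k))$ as long as the call continues. If the $k$th piece is finite, this point $y_k$ fails the test of Step 4. The call does not stop in Step 2 either, since by (2.1) an optimal $x_{k-1}$ would equal $y_k$. Thus every finite piece of $u^H$ produces a call $\mathcal N_C(A_{H_k})$.

By (2.4), if $H\Rightarrow D$ and $D\to F$, then $\mathcal N_C(A_H)$ calls some $\mathcal N_C(A_{H'})$ with $H'\Rightarrow F$. Different sets $F$ give different calls. Starting from $H=D=\emptyset$ we obtain the theorem. □

## 3. General Bounds on the Number of Calls

The upper bound comes from counting chains of subsets.

**Theorem 3.1.** $T(m)\le m!/(\ln2)^m$.

Proof: The sets generated by one call are distinct. Hence a call is identified by the strictly decreasing chain of nonempty sets leading from $R$ to it, that is, by an ordered partition of $R$. The number $a_m$ of such partitions satisfies $a_0=1$ and $a_m/m!=\sum_{j=1}^m a_{m-j}/\big(j!\,(m-j)!\big)$. Since $\sum_{j\ge1}(\ln2)^j/j!=1$, the bound follows by induction. □

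Now let $R$ be linearly independent, and let $S(A)$ be the set of rays with positive coefficient in $Nr(w+Cone(A))-w$. Put $A_0=\emptyset$ and $y_0=w$. We call a run *nondegenerate* if, in every call, each $x_k$ is orthogonal to exactly one ray of $A\setminus S(A_k)$. The first call is at level $0$, and a call made at level $l$ runs at level $l+1$. The second half of the next proof uses the monotonicity behind Chandrasekaran's algorithm [1].

**Theorem 3.2.** *Suppose that $R$ is linearly independent, the run is nondegenerate and $s=|S(R)|\ge1$. Then there are at least $\binom{s-1}{l}$ calls at level $l$, hence at least $2^{s-1}$ in all. If moreover $s=m$ and no two rays make an acute angle, equality holds and the average level is $(m-1)/2$.*

Proof: Consider a call with $|S(A)|=s$. The rays of $A$ orthogonal to $x_k$ are those of $S(A_k)$ and one more, so $|S(A_k)|$ grows by at most one in each iteration. If the call returns $y_k$, then $|S(A_k)|=s$. If it returns $x_k$, then $|S(A_k)|\ge s-1$. Hence each of the values $1,\dots,s-1$ occurs among the $|S(A_k)|$. The lower bound follows by induction on $l$ from $\sum_{i=1}^{s-1}\binom{i-1}{l-1}=\binom{s-1}{l}$.

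If no two rays make an acute angle, the Gram matrix of every subset of $R$ has a nonnegative inverse. Suppose that $S(A_k)=A_k$ and $A_{k+1}=A_k\cup\{r\}$. Then $y_k$ is orthogonal to $A_k$ and $y_k^\top r<0$. We can therefore make it orthogonal to $A_{k+1}$ by adding a nonnegative combination of $A_{k+1}$ in which $r$ has a positive coefficient. By (2.1) the result is $y_{k+1}$, and $S(A_{k+1})=A_{k+1}$. Thus a call with $S(A)=A$ makes exactly one call of the same kind for each size $1,\dots,|A|-1$. This gives the equality. □

The standard basis, with a point $w$ whose coordinates are negative and distinct, is an example of equality.

## 4. A Cone with Almost Factorially Many Calls

A free index stands for a ray that the recursion has removed. We build a motion that counts down through all subsets of $N$ indices called digits, so that the recursion can remove any subset of them. As in the example of Klee and Minty [7], each new digit doubles the path. The difficulty is that the motion must count again whichever digits have been removed. Each removal, called a round, uses up a few other indices. Each digit also needs nine auxiliary indices, but these serve $W$ successive sets of digits. In the end almost all indices are digits.

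Fix positive integers $L$ and $W$ and a map $\pi:\{1,\dots,L\}\to\{1,\dots,W\}$, which tells the set of digits used in each round. Consider systems $(Q,c^1),\dots,(Q,c^L)$ with a common matrix, and a number $\phi>0$. Suppose that the index set contains, pairwise disjoint, an *entrance* $a$, an *exit* $b$, two-element sets $B_1,\dots,B_L$ and $N$-element sets of digits $P_1,\dots,P_W$. A set $D$ is *admissible for round $\rho$* if

$$D=\bigcup_{\rho'<\rho}B_{\rho'}\ \cup\bigcup_{k<\pi(\rho)}P_k\ \cup\ X\qquad\text{with } X\subseteq P_{\pi(\rho)}.$$

We abbreviate $D\cup\{i\}$ and $D\cup\{i,k\}$ to $[i]$ and $[i\,k]$, and we write $\mathbf 1_i$ for the $i$th unit vector. These data form a *counter of order $N$* if the following hold for every $\rho$ and every $D$ admissible for it.

(C1) $D$ is strict for the cost $c^\rho$.

(C2) $D\Rightarrow[a]$ for the cost $c^\rho-\phi\mathbf 1_a$.

(C3) For the cost $c^\rho$ the motion with free set $D$ from $\mathbf 1_a$ is regular. Its itinerary ends with $[b]$, and $\xi_b\ge0$ on all the earlier pieces.

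(C4) This itinerary contains $D\cup B_\rho\cup J$ for every $J\subseteq P_{\pi(\rho)}\setminus D$.

There are finitely many pairs $(\rho,D)$, so each small or large parameter below can be chosen for all of them at once. Matrix entries are set symmetrically. An entry not mentioned is $1$ on the diagonal and $0$ off it. To *link* two indices means to set their entry to a small $\varepsilon>0$.

We will often use the following calculation. Let $i,k\in F$ be linked, with diagonal entries $1$ and zero entries toward the rest of $F$. If their costs are positive and $c_k=O(\varepsilon^2c_i)$, then (2.3) gives

$$\xi_i=-\frac{c_i-\varepsilon c_k}{1-\varepsilon^2}\sim-c_i,\qquad \xi_k=\frac{\varepsilon c_i-c_k}{1-\varepsilon^2}\sim\varepsilon c_i\qquad(\varepsilon\to0). \tag{4.1}$$

So $u_i$ falls to zero while $u_k$ rises. Consider an index outside $F$ with positive cost whose only nonzero entries toward $F$ are links to $i$ or $k$. Its multiplier is positive provided that, when it is linked to $i$, its cost is at least $c_i$.

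**Lemma 4.1.** *There is a counter of order $0$ with $3L+2$ indices.*

Proof: For each $\rho$ link the consecutive members of $a,q_\rho,q'_\rho,q''_\rho,b$, and put $B_\rho=\{q'_\rho,q''_\rho\}$. Let $c^\rho$ take the values $1,\varepsilon^2,\varepsilon^4,\varepsilon^6,\varepsilon^8$ on these five indices, $0$ on the only admissible set $D$, and $1$ elsewhere. Then (C1) holds with $\xi=0$, and (C2) holds with $\phi=2$ and $\xi=\mathbf 1_a$. By (4.1) the motion from $\mathbf 1_a$ is regular with itinerary

$$[a\,q_\rho],\ [q_\rho\,q'_\rho],\ [q'_\rho\,q''_\rho],\ [q''_\rho\,b],\ [b].$$

On the first three sets the velocities on $D$ vanish, and on the last two they are $O(\varepsilon|\xi_b|)$. Eliminating them changes $Q_{bb}$ by $O(\varepsilon^2)$. It also changes the multipliers of the $q_{\rho'}$ with $\rho'<\rho$, whose costs are $1$, by $o(1)$. So no sign is affected. This proves (C3) and (C4). □

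Suppose now that a counter of order $N$ is given. We add indices $s_1,\dots,s_8$ and link the consecutive members of the three paths

$$b,s_1,s_2,s_3,s_4,s_5,s_8;\qquad s_1,s_7,s_8;\qquad s_4,s_6,a.$$

The resulting matrix $Q'$ is positive definite for small $\varepsilon$. We extend $c^\rho$ in two ways.

| | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ | $s_7$ | $s_8$ |
|---|---|---|---|---|---|---|---|---|
| $c^-$ | $\varepsilon^6$ | $\varepsilon^8$ | $\varepsilon^{10}$ | $\varepsilon^{12}$ | $\varepsilon^{14}$ | $\phi/\varepsilon$ | $\varepsilon^4$ | $\varepsilon^{16}$ |
| $c^+$ | $\varepsilon^2$ | $\varepsilon^{-5}$ | $\varepsilon^{-5}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\phi/\varepsilon$ | $\varepsilon^4$ | $\varepsilon^{16}$ |

The difference $f=c^+-c^-$ is nonnegative and independent of $\rho$. For admissible $D$ let $\Gamma$ be the itinerary of (C3) without its last set, and let $\alpha>0$ be the velocity of $a$ in (C2). The next lemma shows that a well-timed switch from $c^-$ to $c^+$ makes the motion run through $\Gamma$ twice.

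**Lemma 4.2.** *For small $\varepsilon$ the following hold for $Q'$ and every admissible free set $D$.*

*(a) Conditions (C1) and (C2) hold, with unchanged velocities, when $c^\rho$ is replaced by $c^-+\theta f$ with any $\theta\ge0$.*

*(b) For $c^-$ the motion from $\alpha\mathbf 1_a$ is regular with itinerary*

$$\Gamma,\ [b\,s_1],\ [s_1s_2],\ [s_2s_3],\ [s_3s_4],\ [s_4s_5],\ [s_5s_8],\ [s_8],$$

*and the time $\tau=\varepsilon^{-13/2}$ is interior to the piece on $[s_3s_4]$.*

*(c) For $c^+$ the motion from any point with support $\{s_3,s_4\}$ is regular with itinerary*

$$[s_3s_4],\ [s_4s_6],\ [s_6\,a],\ \Gamma,\ [b\,s_1],\ [s_1s_7],\ [s_7s_8],\ [s_8].$$

Proof: On a set containing no new index, (2.3) gives the old velocities and the old multipliers. The new multipliers equal the costs, except that

$$\mu_{s_1}=c_{s_1}+\varepsilon\xi_b,\qquad \mu_{s_6}=\phi/\varepsilon+\varepsilon\xi_a.$$

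These are positive for small $\varepsilon$ whenever $\xi_b\ge0$. This proves (a). By (C3) it also shows that the motion from a positive multiple of $\mathbf 1_a$ follows $\Gamma$ to a positive multiple of $\mathbf 1_b$.

On $[b\,s_1]$ we have $\xi_{s_1}=-c_{s_1}-\varepsilon\xi_b$, and eliminating it changes the old system by $o(1)$. Hence the old multipliers stay positive and $\xi_b$ tends to its negative value on $[b]$. Then $\xi_{s_1}$ is positive and of order $\varepsilon$, and the new multipliers outside the set are at least the costs.

On $[s_6\,a]$ we have $\xi_{s_6}=-\phi/\varepsilon-\varepsilon\xi_a$. Eliminating it replaces $c^\rho$ by $c^\rho-\phi\mathbf 1_a$ and $Q_{aa}$ by $Q_{aa}-\varepsilon^2$. By (C2) the old multipliers are positive and $\xi_a$ tends to $\alpha$. The only new multiplier outside the set that differs from its cost is $\mu_{s_4}=\varepsilon^{-3}-O(1)>0$.

The remaining sets consist of $D$ and new indices only. On them the old multipliers are those of (C1), except that $\mu_b$ changes by $\varepsilon\xi_{s_1}=o(1)$ and $\mu_a$ by $\varepsilon\xi_{s_6}\ge0$. For each listed set $[s_is_k]$ the table shows that $c_{s_k}=O(\varepsilon^2c_{s_i})$, and that every other new index linked to $s_i$ has cost at least $c_{s_i}$. Hence (4.1) applies. The set $[s_8]$ is strict because $s_8$ has a smaller cost than both of its neighbours. On each piece outside $\Gamma$ just one coordinate decreases, so both motions are regular.

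In (b) the pieces up to $[b\,s_1]$ take time $\Theta(1)$. By (4.1) the coordinates $s_1,s_2,s_3$ rise in turn to heights of order $\varepsilon,\varepsilon^2,\varepsilon^3$. Their falls therefore take times of order $\varepsilon^{-5},\varepsilon^{-6},\varepsilon^{-7}$. This proves the assertion about $\tau$. □

The switch is made by a new digit at the moment it falls to zero. If this digit has been removed, no switch occurs and the motion leaves through $s_5$.

**Lemma 4.3.** *For every $N\ge0$ there is a counter of order $N$ with $3L+2+N(W+9)$ indices.*

Proof: We use induction on $N$, starting from Lemma 4.1. Fix $\varepsilon$ as in Lemma 4.2. Add a digit $p_k$ to $P_k$ for each $k$, add a new entrance $\hat a$, and take $s_8$ as the exit. For a large $K$ extend $Q'$ by the entries

$$Q_{p_kp_k}=K,\quad Q_{p_ks_i}=f_{s_i},\quad Q_{\hat a\hat a}=K^3,\quad Q_{\hat ap_k}=(1+\tau)K,\quad Q_{\hat aa}=\phi.$$

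When the new diagonal entries are scaled symmetrically to $1$, the other new entries tend to $0$ as $K\to\infty$. So the matrix is positive definite for large $K$. In round $\rho$ the cost is $c^+$ on the indices of $Q'$, $K^3$ on $\hat a$, and $\gamma_kK$ on $p_k$. Here $\gamma_k$ is $0$, $1$ or $2+\tau$ according as $k$ is less than, equal to or greater than $\pi(\rho)$.

Divide the row of $p_k$ by $K$ and that of $\hat a$ by $K^3$, and let $K\to\infty$. With primes denoting the indices of $Q'$, the limit is the block triangular system

$$\begin{aligned}\mu_{\hat a}&=1+\xi_{\hat a},\\ \mu_{p_k}&=\gamma_k+(1+\tau)\xi_{\hat a}+\xi_{p_k},\\ \mu'&=c^++\Big(\sum_k\xi_{p_k}\Big)f+\phi\,\xi_{\hat a}\mathbf 1_a+Q'\xi'.\end{aligned} \tag{4.2}$$

By Lemma 2.2 it suffices to verify the four conditions for (4.2). Put $p=p_{\pi(\rho)}$. An admissible set $\hat D$ consists of an old admissible set $D$, the $p_k$ with $k<\pi(\rho)$, and possibly $p$.

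Suppose that $H\supseteq\hat D$ contains neither $\hat a$ nor any $p_k$ with $k>\pi(\rho)$. These indices then have positive multipliers, and the $p_k$ with $k<\pi(\rho)$ have velocity $0$. If $p\in H$, then $\xi_p=-1$ and the last line of (4.2) is the system $(Q',c^-)$. If $p\notin H$, then $\mu_p=1$ and that line is $(Q',c^+)$. Hence (C1) follows from Lemma 4.2(a).

As the new $\phi$ we take $(1+\beta)K^3$ with $\beta>0$. For the cost in (C2) the first line of (4.2) becomes $\mu_{\hat a}=-\beta+\xi_{\hat a}$. On $\hat D\cup\{\hat a\}$ we then have $\xi_{\hat a}=\beta$, and the other multipliers tend to those of (C1) as $\beta\to0$. So (C2) holds for a small $\beta$, which is fixed before $K$.

On the first piece of the motion from $\mathbf 1_{\hat a}$ we have $\xi_{\hat a}=-1$ and $\xi_p=\tau$. The earlier $p_k$ have velocity $1+\tau$ and the later ones have multiplier $1$. The last line of (4.2) thus has cost $c^-+\theta f-\phi\mathbf 1_a$ with $\theta>0$. By Lemma 4.2(a) the piece lies on $\hat D\cup\{\hat a,p,a\}$. It ends at time $1$ with $u_a=\alpha$, and with $u_p=\tau$ if $p\notin\hat D$.

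If $p\in\hat D$, the motion continues as in Lemma 4.2(b) to the end. Otherwise it follows (b) for a time $\tau$, with $p$ added to every set. Then $u_p$ alone falls to zero, in the interior of the piece on $[s_3s_4]$, and the motion continues as in (c). In both cases (C3) holds. In the second case $\Gamma$ is traversed once with $p$ and once without it. Hence the old (C4) gives the new one in both cases. □

It remains to combine the $L$ costs into one system, in which the removed indices select the cost of the current round.

**Lemma 4.4.** *For positive integers $j$ and $M$ there are a system with $M(j^2+14j)+5$ indices and a vector $d\ge0$ such that $\emptyset$ is strict and there are at least $(M!)^{j^2}$ sequences $\emptyset\to D_1\to\cdots\to D_l$.*

Proof: Take a counter with $W=j$, $N=jM$, $L=jM+1$ and $\pi(\rho)=\min\{\lceil\rho/M\rceil,j\}$, and give its indices the cost $c^1$. For each $\rho<L$ add two indices $h_\rho$ and $g_\rho$ whose diagonal entries and costs equal a new large number $K$. Let their columns on the indices of the counter be $\phi\mathbf 1_a$ and $c^\rho-c^{\rho+1}-\phi\mathbf 1_a$, respectively. The number of indices is as stated, and the matrix is positive definite for large $K$.

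Divide the new rows by $K$ and let $K\to\infty$. In the limit a new index has velocity $-1$ if it belongs to $H$ and multiplier $1$ otherwise. Put $G_\rho=\bigcup_{\rho'<\rho}\{h_{\rho'},g_{\rho'}\}$. When the new indices in $H$ are those of $G_\rho$, the counter has the cost $c^\rho$. When they are those of $G_\rho\cup\{h_\rho\}$, it has the cost $c^\rho-\phi\mathbf 1_a$. By Lemma 2.2 we can fix $K$ so that the following hold for every $D$ admissible for round $\rho$.

(i) $D\cup G_\rho$ is strict, and on it the indices of $G_\rho$ have negative velocities.

(ii) If $\rho<L$, then $D\cup G_\rho\cup\{h_\rho\}\Rightarrow D\cup G_\rho\cup\{h_\rho,a\}$, with $\xi_{h_\rho}<0$.

(iii) The motion with free set $D\cup G_\rho$ from $\mathbf 1_a$ has a finite piece on $D\cup B_\rho\cup J\cup G_\rho$ for every $J\subseteq P_{\pi(\rho)}\setminus D$.

We set $d=0$ on the counter. For $\rho=L-1,\dots,1$ in this order we choose $d_{g_\rho}$, and then $d_{h_\rho}\ge d_{g_\rho}$, so that

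$$D'\cup G_\rho\ \to\ D'\cup G_{\rho+1}, \tag{4.3}$$

$$D\cup G_\rho\ \to\ D\cup B_\rho\cup J\cup G_\rho. \tag{4.4}$$

Here $D'$ is any set admissible for round $\rho+1$ such that $D'\cup G_\rho$ is strict, and $D$ and $J$ are as in (iii).

For (4.3), the motion with free set $D'\cup G_{\rho+1}$ involves only coordinates of $d$ already chosen. By (i) and Lemma 2.1 it reaches $0$ at a finite time. If $d_{g_\rho}$ is large, then in the motion with free set $D'\cup G_\rho$ the coordinates $g_\rho$ and $h_\rho$ stay positive up to that time. By (M2) and (i) a finite piece on $D'\cup G_{\rho+1}$ then begins.

For (4.4), the motion with free set $D\cup G_\rho\cup\{h_\rho\}$ does not involve $d_{h_\rho}$. By (ii) and Lemma 2.1 its last piece lies on $D\cup G_\rho\cup\{h_\rho,a\}$. If $d_{h_\rho}$ is large, the motion with free set $D\cup G_\rho$ enters this piece as well. It leaves the piece when $h_\rho$ falls to zero, at a positive multiple of $\mathbf 1_a$. Now (iii) and (M1) give (4.4).

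Split each $P_k$ into an ordered list of $M$ blocks of size $j$, and let $J_1,\dots,J_{L-1}$ be the concatenation of these lists. The set $D^\rho=\bigcup_{\rho'<\rho}(B_{\rho'}\cup J_{\rho'})$ is admissible for round $\rho$, and $D^1\cup G_1=\emptyset$ is strict by (i). By (4.4) and (4.3),

$$D^\rho\cup G_\rho\ \to\ D^{\rho+1}\cup G_\rho\ \to\ D^{\rho+1}\cup G_{\rho+1}\qquad(\rho=1,\dots,L-1).$$

Different splittings give different sequences. Each of the $j$ sets $P_k$ has at least $(M!)^j$ splittings, as we see by arranging it in $j$ rows of length $M$, permuting each row and taking the columns as blocks. □

**Theorem 4.5.** *Let $j$ and $M$ be positive integers and let $m\ge M(j^2+14j)+7$. There are a point $w$ and $m$ linearly independent unit vectors in $E^m$ for which $\mathcal N_C$ makes at least $(M!)^{j^2}$ calls. Consequently (1.2) holds and $T(m)=m^{m-o(m)}$.*

Proof: Enlarge the system of Lemma 4.4 to $m-2$ indices by adding unlinked indices with $c_i=1$ and $d_i=0$. These do not affect the motions, and Theorem 2.3 gives the first assertion. For large $m$ take $j=\lceil\ln m\rceil$ and $M=\lfloor(m-7)/(j^2+14j)\rfloor$. Then $j^2M=m-O(m/\ln m)$ and $\ln M=\ln m-2\ln\ln m+O(1)$. Hence

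$$\ln T(m)\ \ge\ j^2M(\ln M-1)\ \ge\ m\ln m-2m\ln\ln m-O(m).$$

The upper bound follows from Theorem 3.1. □

## 5. Concluding Remarks

Since $R$ has only $2^m$ subsets, in the example of Theorem 4.5 some subproblem is solved $m^{m-o(m)}$ times. If the outputs are kept in a table and reused, each subset $A$ is processed at most once and makes fewer than $2^{|A|}$ calls, so there are at most $3^m$ calls in all. Such a table therefore improves the worst-case number of calls by a superexponential factor.

The algorithm $\mathcal N_P$ of [6] for a general pointed polyhedron coincides with $\mathcal N_C$ when its point set is $\{w\}$ and every call starts at $w$. The lower bound thus holds for $\mathcal N_P$ with this starting rule. We claim nothing for other starting rules or for $\mathcal N_1$.

Our example is obtained by a succession of limits, and we have not bounded the length of its data. It remains open whether $m^{m-o(m)}$ calls can be forced by rational data of polynomial length, and whether the term $2m\ln\ln m$ in (1.2) can be removed.
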